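# HOW FAR INTO THE TAIL DOES THE SADDLEPOINT APPROXIMATION TO THE BOOTSTRAP MEAN HOLD?

Claude

*Autonomous unpublished manuscript*

The empirical saddlepoint approximation to a bootstrap tail probability for the mean can be computed for any population, at every point between the sample mean and the sample maximum. We ask over how much of this range it is accurate. If the population has finite variance and an ultimately nonincreasing density, the relative error tends to zero in probability, uniformly down to bootstrap probabilities $n^{-(1-\varepsilon)n}$. No moment generating function is needed. For a class of such populations with heavy tails, the largest relative error in this range is asymptotic to $0.01368\ldots\times(\max X_i)^2/(n\sigma^2)$. For those with nonpositive extreme value index, the approximation breaks down when about $\exp(n^{\Theta})$ of the $n^n$ resamples remain in the tail, where $\Theta$ is a ratio of spacings of the three largest observations. In the Gumbel case, the probability of uniformly small relative error down to $\exp(n^\theta)$ resamples, $0<\theta<1$, tends to $2\theta/(1+\theta)$.

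*Key words and phrases.* Bootstrap, saddlepoint approximation, relative error, heavy tails, extreme order statistics.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent copies of a real random variable $X$, and let $\bar Z$ be the mean of a bootstrap sample of size $n$. Davison and Hinkley (1988) proposed replacing the bootstrap probability

$$\tilde Q(z)=\tilde{\mathrm P}(\bar Z\ge z)$$

by its saddlepoint approximation $\hat Q(z)$, defined in (2.1) below. This uses only the empirical cumulant generating function, which is always finite. So $\hat Q(z)$ is available however heavy the tails of $X$ may be, and for all $z$ up to the sample maximum, where $\tilde Q(z)$ may be as small as $n^{-n}$.

The relative error was studied by Wang (1990), Jing, Feuerverger and Robinson (1994) and Robinson and Skovgaard (1998). Theorem 3 of the last paper is our starting point. It assumes a moment generating function and Cramér's condition, and bounds the relative error for $z-\bar X$ up to order $n^{-\alpha}$, $0<\alpha<\frac12$, outside a set of probability $C\exp(-cn^\alpha)$. The proof compares the tilted empirical distribution with the tilted population. Niu, Huang, Ray Choudhury and Katsevich (2024) give a finite-sample first-order bound for the Lugannani–Rice formula without smoothness conditions. With the sample range $M$ as their Bernstein scale, this is of order $M(n^{-1/2}+z-\bar X)$ for the bootstrap, so it also concerns a shrinking neighborhood of the mean.

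Here we ask where the approximation actually stops working. Comparison with the population cannot answer this. The tilted population need not exist, and when it does, the tilted empirical distribution eventually leaves it and concentrates on the largest observations. The same concentration occurs in the random energy model; see Ben Arous, Bogachev and Molchanov (2005). Results on uniformity over a whole tail, as in Daniels (1954) and Jensen (1995), concern a fixed regular distribution and do not apply to the bootstrap.

Under Cramér's condition alone, we show that with probability $1-Ce^{-cn}$ the relative error is at most $CM^2/n$ up to any fixed point below the upper end of the support, provided $M^2/n$ is small. Our other results assume finite variance and an ultimately nonincreasing density. The error is then $O_p\{(M^2+\log^2n)/n\}$ uniformly over all $z>\bar X$ with $\tilde Q(z)\ge n^{-(1-\varepsilon)n}$. For a class of heavy-tailed laws we find its maximum exactly, with a universal constant. For laws with nonpositive extreme value index we locate the breakdown, which remains random in the limit. If all moments are also finite, we obtain the exponent of the error as the breakdown is approached.

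Near the breakdown only finitely many observations matter. Expansions for a fixed distribution with finitely many atoms in general position were studied by Booth, Hall and Wood (1994) and Dolgopyat and Fernando (2023), and the idea of averaging over the positions of the atoms comes from that line of work. Our atoms have weights of different polynomial orders, which vary with $z$. Jing, Shao and Zhou (2004) removed moment conditions from a different saddlepoint approximation, that for the true distribution of Student's statistic.

All our results compare $\hat Q$ with $\tilde Q$ for the unstudentized univariate mean. The range in which $\tilde Q$ estimates the true tail probability is in general much shorter; see Hall (1990) and Wood (2000).

Section 2 contains the uniform bounds and the exact constant. Section 3 treats the breakdown. The three lemmas on which both sections rest are proved in Section 4.

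## 2. Main results.

### 2.1. *Notation.*

Let $Y_1\ge\dots\ge Y_n$ be the ordered sample, $g_j=Y_1-Y_j$ and $M=g_n$. Put $\hat K(t)=\log(n^{-1}\sum e^{tY_j})$. The equation $\hat K'(t)=z$ matches $z\in(\bar X,Y_1)$ with $t\in(0,\infty)$, and we use whichever variable is convenient. With

$$V=n\hat K''(t),\qquad u=t\sqrt V,\qquad w=[2n\{tz-\hat K(t)\}]^{1/2},$$

the approximation and its relative error are

$$\hat Q(z)=1-\Phi\{w+w^{-1}\log(u/w)\},\qquad r(z)=\tilde Q(z)/\hat Q(z)-1.\tag{2.1}$$

The number of ordered resamples with mean at least $z$ is $N(z)=n^n\tilde Q(z)$. We study

$$R_n(L)=\sup\{|r(z)|:\ \bar X<z<Y_1,\ \log N(z)\ge L\}.$$

The tilted empirical distribution gives $Y_j$ the weight $p_j=n^{-1}e^{tY_j-\hat K(t)}=p_1e^{-tg_j}$. Note that $p_1$ increases with $t$. Write

$$\chi(\xi)=\sum p_je^{i\xi Y_j},\qquad \lambda_k=\frac{n\hat K^{(k)}(t)}{V^{k/2}},\qquad \ell=\frac{n\sum p_j(Y_j-z)^4}{V^2}.$$

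Three elementary inequalities will be used repeatedly. Chernoff's bound $\tilde Q(z)\le e^{-w^2/2}$ can be written

$$\log N(z)\le nH,\qquad H=-\sum p_j\log p_j.\tag{2.2}$$

From $u^2\le n\sum p_j(tg_j)^2$, splitting the sum at $tg_j=10\log n$, we get

$$u^2\le\min\{nt^2M^2,\ 100n(1-p_1)\log^2n+1\}.\tag{2.3}$$

In particular $u\le n$ for large $n$. Finally, since $2-2|\cos x|\ge\sin^2x$, any collection of disjoint pairs $(i,j)$ gives

$$1-|\chi(\xi)|\ge\sum_{(i,j)}\min(p_i,p_j)\sin^2\{\xi(Y_i-Y_j)/2\}.\tag{2.4}$$

Throughout, $n$ is large and $c,C$ denote positive constants whose values can change. To prove a statement in probability we work on an event of probability arbitrarily near 1, and constants may depend on that probability.

### 2.2. *Uniform bounds.*

THEOREM 1. *Suppose that $\limsup_{|\xi|\to\infty}|\mathrm Ee^{i\xi X}|<1$, and let $A$ satisfy $\mathrm P(X>A)>0$. There are constants $c,C>0$ such that*

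$$\mathrm P\Bigl(M^2\le cn\ \text{ and }\sup_{\bar X<z\le A}|r(z)|>CM^2/n\Bigr)\le Ce^{-cn}.$$

To go further into the tail we use the following condition, which allows bounded as well as unbounded support.

(D) For some $x_0$ with $\mathrm P(X>x_0)>0$, the distribution of $X$ has a nonincreasing density on $(x_0,\infty)$.

THEOREM 2. *Assume* (D) *and $\mathrm EX^2<\infty$. For every $0<\varepsilon<1$,*

$$R_n(\varepsilon n\log n)=O_p\{(M^2+\log^2n)/n\}=o_p(1).$$

The proofs use three lemmas, of which the first two are deterministic. Put

$$\Lambda=\min\Bigl(M,\frac{10\log n}t\Bigr),\qquad\delta=\frac{\Lambda^2}V,\qquad\beta=\frac1{u^2}+\frac{1+\log_+^2(u/w)}{w^2}.$$

Here $\Lambda$ is the effective range of the tilted distribution. The effect of discreteness is measured by

$$T=(1+u)\int_{c_1/\Lambda}^{n^3/\sqrt V}\frac{|\chi(\xi)|^n}{t+\xi}\,d\xi,$$

where $c_1$ is the constant in the next lemma.

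LEMMA 1. *There are absolute constants $c_1,\delta_0>0$ such that the following hold when $\delta\le\delta_0$. We have $\lambda_3^2+|\lambda_4|\le C\ell\le C\delta$, and $|\chi(\xi)|^n\le e^{-V\xi^2/4}$ for $|\xi|\le c_1/\Lambda$. Moreover:*

(i) *If $tM\le B$, then $|r(z)|\le C_B(\ell+\delta^{3/2}+T)$.*

(ii) *If $\beta\le\delta_0$, then $\hat Q(z)=u^{-1}\phi(w)\{1+O(\beta)\}$ and*

$$r(z)=\lambda_4/8-5\lambda_3^2/24+O(|\lambda_3|/u+\beta+\delta^{3/2}+T).$$

Say that $S(c_0)$ holds at $t$ if, for some $h\ge1/(1+t)$,

$$|\chi(\xi)|\le1-c_0h^2\xi^2\quad\text{for }|\xi|\le c_0/h,\tag{2.5}$$

$$\int_{c_0/h}^{n^4/h}|\chi(\xi)|^n\,\frac{d\xi}\xi\le n^{-3}.\tag{2.6}$$

LEMMA 2. *Let $\Delta=M+\min(tM,\log n)$. There are $c,C$, depending only on $c_0$, such that if $S(c_0)$ holds throughout $(0,t]$ and $\Delta^2\le cn$, then*

$$|r(z)|+\delta+T^{2/3}\le C\Delta^2/n.$$

*If also $1/M\le t\le1$, then*

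$$\beta\le C\,\frac{M^2}n\,\frac{1+\log^2(tM)}{(tM)^2}.\tag{2.7}$$

LEMMA 3. *Assume* (D). *Given $\varepsilon,\eta>0$, there is $c_0>0$ such that, with probability at least $1-\eta$ for all large $n$, $S(c_0)$ holds at every $t>0$ for which $p_1\le1-\varepsilon$.*

PROOF OF THEOREM 1. By Hoeffding's inequality, each event used below fails with probability at most $Ce^{-cn}$. Choose $A'>A$ with $\mathrm P(X>A')>0$, and suppose that at least $cn$ observations exceed $A'$. Then $r(z)$ is defined for $\bar X<z\le A$, and

$$tA'+\log c\le\hat K(t)\le tz\le tA.$$

Hence $t\le C$ and $\hat K(t)\le C$. Every observation in a fixed interval $[-B,B]$ therefore has tilted weight at least $c_B/n$.

We now verify $S(c_0)$ with $h=1$, by a truncation and grid argument like that in Lemmas 3–6 of Robinson and Skovgaard (1998). Pair $X_{2i-1}$ with $X_{2i}$. For large $B_1$, at least $cn$ pairs lie in $[-B_1,B_1]$ with their members at least $1/B_1$ apart. Then (2.4) gives (2.5) for some $c_0$.

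For $\xi\ge c_0$, the mean of $\sin^2\{\xi(X_1-X_2)/2\}$ is $(1-|\mathrm Ee^{i\xi X}|^2)/2$, which is bounded away from zero. This remains true after multiplying the variable by $I(|X_1|,|X_2|\le B)$ with $B$ large. The truncated variable is Lipschitz in $\xi$ with constant $B$. Applying Hoeffding's inequality on a grid of $O(n^4)$ points, and then (2.4), we obtain $|\chi(\xi)|\le1-c$ for all $c_0\le\xi\le n^4$ and $z\le A$. This gives (2.6). Since $\Delta\le CM$, Lemma 2 completes the proof. □

PROOF OF THEOREM 2. Finite variance implies $M=o_p(\sqrt n)$. Lemmas 2 and 3 therefore give, for each $\varepsilon>0$,

$$\sup\{|r(z)|:\ p_1\le1-\varepsilon\}=O_p\{(M^2+\log^2n)/n\}.\tag{2.8}$$

If $\log N(z)\ge\varepsilon n\log n$, then (2.2) gives $\varepsilon\log n\le H\le\log2+(1-p_1)\log n$. So $p_1\le1-\varepsilon/2$, and (2.8) applies. □

### 2.3. *Heavy tails.*

Write $\bar F(y)=\mathrm P(X>y)$ and $q(y)=-\log\{y^2\bar F(y)\}$.

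THEOREM 3. *Assume* (D), *$\operatorname{var}X=\sigma^2<\infty$, $\bar F>0$ everywhere and $Y_n=O_p(Y_1)$. Suppose that there are $a>0$ and $0<\alpha<1$ such that, for all large $y$, $q(y)\ge a\log y$ and $q(y)/y^\alpha$ is nonincreasing. Then, for every $0<\varepsilon<1$,*

$$\frac{n\sigma^2}{Y_1^2}\,R_n(\varepsilon n\log n)\to\frac{28+19\sqrt{19}}{8100}=0.01368\ldots\quad\text{in probability}.$$

REMARK. The conditions hold for the lognormal law, for Weibull laws with shape below 1, and for Pareto and Student laws with finite variance. The proof shows that this error is attained at a point tending to $\mathrm EX$. So the order $M^2/n$ in Theorem 1 cannot in general be improved either.

PROOF OF THEOREM 3. Fix $0<\eta<\varepsilon/5$. We have $Y_1\to\infty$, and we may assume that $|Y_n|\le CY_1$ and $c\le n\bar F(Y_1)\le C$. Since the uniform empirical distribution function satisfies $\sup_vF_n(v)/v=O_p(1)$, we may also assume that at most $Cn\bar F(y)$ observations exceed $y$, for every $y$. These bounds give $q(Y_1)\le\log n\le CY_1^\alpha$. Also,

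$$q(xY_1)\ge x^\alpha q(Y_1)\quad\text{when }x\le1\text{ and }xY_1\text{ is large}.\tag{2.9}$$

STEP 1. We reduce the error to a function of the tilted cumulants. By (2.9), at most $Cn^{2\eta}$ observations exceed $(1-2\eta)Y_1$. Let $\pi_0$ be the total tilted weight of the others. Then

$$H\le\log2+\log(Cn^{2\eta})+\pi_0\log n,$$

so (2.2) gives $\pi_0\ge\varepsilon/2$ in the range of the theorem. As $\pi_0\le ne^{-2\eta tY_1}$, this range is contained in

$$t\le t_n=\frac{\log n}{\eta Y_1},\qquad p_1\le1-\varepsilon/2.\tag{2.10}$$

Here $t_n\le CY_1^{\alpha-1}\to0$, so $\Delta\le CY_1$.

By Lemmas 2 and 3, $\delta^{3/2}+T=o_p(Y_1^2/n)$ uniformly on (2.10). If $tM\le B$, then $\ell\le C_Bn^{-2}\sum Y_j^4=o_p(Y_1^2/n)$, as is seen by splitting the sum at a large fixed value of $|Y_j|$. If $tM>B$, then (2.7) shows that $\beta$ and $|\lambda_3|/u\le C(\delta\beta)^{1/2}$ are arbitrarily small multiples of $Y_1^2/n$ for large $B$. The two parts of Lemma 1 thus give, uniformly on (2.10),

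$$r(z)=\lambda_4/8-5\lambda_3^2/24+o_p(Y_1^2/n).\tag{2.11}$$

STEP 2. We estimate the tilted moments, uniformly for $t\le t_n$. Put $y_n=Y_1^{(1-\alpha)/2}$. Call an observation *low* if it is at most $y_n$, *high* if it exceeds $(1-\eta)Y_1$, and *intermediate* otherwise. Let

$$\rho=\rho(t)=\frac{Y_1^2}{n\sigma^2}\sum_{\rm high}e^{tY_j}.$$

Since $t_ny_n\to0$, truncation and the law of large numbers show that $n^{-1}\sum_{\rm low}Y_j^ke^{tY_j}$ equals $\mathrm EX^k+o_p(1)$ for $k=0,1,2$, and is $o_p(Y_1^{k-2})$ for $k=3,4$.

For an intermediate value $y=xY_1$, use $n/Y_1^2\le Ce^{q(Y_1)}$ and (2.9) to get

$$e^{ty}=\Bigl(\frac{Y_1^2e^{tY_1}}n\Bigr)^x\Bigl(\frac n{Y_1^2}\Bigr)^x\le C(1+\rho)e^{\alpha'q(y)},\qquad\alpha'=(1-\eta)^{1-\alpha}<1.$$

For large $y$ we have $y^2e^{\alpha'q(y)}\le\bar F(y)^{-\alpha'-2(1-\alpha')/(2+a)}$. The exponent exceeds $-1$, so this function is integrable over the upper tail of the population. Since $y_n\to\infty$,

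$$n^{-1}\sum_{\rm intermediate}Y_j^2e^{tY_j}=(1+\rho)\,o_p(1).$$

STEP 3. Fix a large $\rho_0$. For $\rho\le\rho_0$, Step 2 gives $\hat K(t)=o_p(1)$, $z=\mathrm EX+o_p(1)$ and

$$\hat K''(t)=\sigma^2[1+\rho\{1+O(\eta)\}]+o_p(1),$$

$$\hat K^{(k)}(t)=\sigma^2Y_1^{k-2}[\rho\{1+O(\eta)\}+o_p(1)],\qquad k=3,4.$$

The constants in $O(\eta)$ are absolute. Hence, by (2.11),

$$\frac{n\sigma^2}{Y_1^2}r(z)=f(\rho)+O(\eta)+o_p(1),\qquad f(\rho)=\frac{\rho(3-2\rho)}{24(1+\rho)^3}.\tag{2.12}$$

Now let $\rho>\rho_0$, with $z$ in the range of the theorem. Step 2 gives $e^{\hat K(t)}\le3+\rho\,o_p(1)$. So the total tilted weight $\pi_1$ of the high observations satisfies $\pi_1Y_1^2\ge\sigma^2\rho_0/4$, with probability tending to 1. Then $\hat K''(t)\ge\pi_0\pi_1\eta^2Y_1^2\ge c\rho_0$, and $\delta\le CY_1^2/(n\rho_0)$. By (2.11), these values of $z$ contribute arbitrarily little when $\rho_0$ is large.

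The critical points of $f$ are $(5\pm\sqrt{19})/2$. The maximum of $|f|$ is attained at the smaller one, $\rho_*$, and equals $(28+19\sqrt{19})/8100$. Letting $\rho_0\to\infty$ and then $\eta\to0$ proves the upper bound.

For the lower bound, note that $\rho(0)=o_p(1)$ and $\rho(t_n)\ge Y_1^2/\sigma^2$. So $\rho(t_*)=\rho_*$ for some $t_*\le t_n$. At this point $p_1=o_p(1)$ and $w^2=o_p(n)$ by Step 2, and $t_*M\to\infty$ because $\rho(t)\le e^{tY_1}\rho(0)$. Lemma 1(ii) and (2.7) give $\tilde Q(z)\sim\phi(w)/u\ge e^{-n}$. Thus $t_*$ lies in the range of the theorem, and (2.12) applies there. □

## 3. The end of the bootstrap distribution.

When $p_1$ is near 1, a tilted resample consists mostly of copies of $Y_1$. If all its other members are copies of $Y_2$, its sum lies on a lattice. We show that this is where the approximation first fails.

### 3.1. *Notation and main result.*

Suppose that the population is in the maximum domain of attraction of an extreme value law with index $\gamma\le0$. Let $\Gamma_j$ be the partial sums of independent standard exponential variables. After a common centering and scaling, any fixed number of the variables $Y_j$ converge jointly to $(\Gamma_j^{-\gamma}-1)/\gamma$, read as $-\log\Gamma_j$ when $\gamma=0$ [de Haan and Ferreira (2006), Theorem 2.1.1]. These limits decrease strictly to $-\infty$. Define

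$$a_j=\frac{g_j}{g_2},\qquad\Theta_n=\frac{Y_2-Y_3}{Y_1-Y_3},\qquad\kappa_n(\theta)=\frac12\sum_{j=3}^n\{1-(1-\theta)a_j\}_+.$$

The first term of the sum is $a_3(\theta-\Theta_n)_+$, so $\kappa_n(\theta)>0$ exactly when $\theta>\Theta_n$.

THEOREM 4. *Assume* (D), *$\mathrm EX^2<\infty$ and the domain of attraction condition with $\gamma\le0$. Fix $0<\theta<1$.*

(i) *For every $x>0$,*

$$\mathrm P\{\Theta_n<\theta,\ R_n(n^\theta)>x\}\to0,\qquad\mathrm P\{\Theta_n>\theta,\ R_n(n^\theta)\le x\}\to0.$$

*In particular, if $\gamma=0$, then $\mathrm P\{R_n(n^\theta)\le x\}\to2\theta/(1+\theta)$ for every $x>0$.*

(ii) *If all moments of $X$ are finite, then*

$$\min\{1,R_n(n^\theta)\}=n^{-\min\{\theta,\,\kappa_n(\theta)\}+o_p(1)}.$$

REMARK. Both parts apply, with $\gamma=0$, to normal, gamma, logistic, lognormal and Weibull populations. We do not locate the breakdown for $\gamma>0$.

The proof needs a bound that holds simultaneously for all weights.

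LEMMA 4. *Under the assumptions of Theorem 4, fix $J\ge3$ and $\eta>0$. With probability tending to 1, for all $\nu_2,\dots,\nu_J\in[0,n]$,*

$$\int_{1/(g_2\log^2n)}^{n^3/g_2}\exp\Bigl\{-\sum_{j=2}^J\nu_j\sin^2(\xi g_j/2)\Bigr\}\frac{d\xi}\xi\le n^\eta\prod_{j=2}^J(1+\nu_j)^{-1/2}.$$

PROOF OF THEOREM 4. Fix $0<\eta<\min(\theta,1-\theta)/4$. Taking $J$ large, we may assume that $3/\eta\le a_J\le C$, that $a_3\ge1+c$ and that the conclusion of Lemma 4 holds. Put $\nu_j=ne^{-tg_j}=np_j/p_1$.

STEP 1. We prove the upper bound. Values of $t$ with $p_1\le3/4$ are covered by (2.8). Suppose then that $p_1>3/4$, so that $tg_2>1$, and that $\log N(z)\ge n^\theta$. First,

$$n(1-p_1)\le n^\eta\nu_2.\tag{3.1}$$

This is immediate if $tg_2\le\eta\log n$. Otherwise $\nu_j\le\nu_2n^{-2}$ for $j>J$, so the left side is at most $J\nu_2$.

Spreading the weight $1-p_1$ evenly gives $nH\le2n(1-p_1)\log n+1$. Thus (2.2) and (3.1) imply $\nu_2\ge n^{\theta-2\eta}$, and so

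$$\nu_j\ge n^{1-(1-\theta+2\eta)a_j},\qquad j\ge2.\tag{3.2}$$

We have $V\ge np_1p_2g_2^2\ge\nu_2g_2^2/2$. With (2.3) and (3.1), this gives

$$\nu_2/2\le u^2\le Cn^\eta\nu_2\log^2n.$$

Also $w^2=2n(\log n-H)\ge n$. Hence $\delta+\beta\le C\nu_2^{-1}\log^2n$.

Next, $1-|\chi(\xi)|^2\ge4p_1\sum_{j\ge2}p_j\sin^2(\xi g_j/2)$, so

$$|\chi(\xi)|^n\le\exp\Bigl\{-\sum_{j\ge2}\nu_j\sin^2(\xi g_j/2)\Bigr\}.$$

The interval defining $T$ lies inside that of Lemma 4. Therefore

$$T\le n^{2\eta}\prod_{j=3}^J(1+\nu_j)^{-1/2}.\tag{3.3}$$

Terms with $j>J$ contribute nothing to $\kappa_n(\theta)$ or $\kappa_n(\theta-2\eta)$. So Lemma 1(ii), (3.2) and (3.3) give

$$|r(z)|\le n^{3\eta-\theta}+Cn^{2\eta-\kappa_n(\theta-2\eta)}.$$

Moreover $\kappa_n(\theta)-\kappa_n(\theta-2\eta)\le\eta\sum a_jI\{a_j\le1/(1-\theta)\}$, and this sum is $O_p(1)$ and free of $\eta$. As $\eta$ is arbitrary,

$$R_n(n^\theta)\le O_p\{(M^2+\log^2n)/n\}+n^{-\min\{\theta,\kappa_n(\theta)\}+o_p(1)}.\tag{3.4}$$

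STEP 2. We obtain a lower bound from the cumulant terms. Define $t_0$ by $\nu_2(t_0)=4n^\theta$. For $|t-t_0|\le1/g_2$ we have $tg_2=(1-\theta)\log n+O(1)$. The bounds on $a_3$ and $a_J$ then give

$$\sum_{j=3}^J\nu_ja_j^4=o(\nu_2),\qquad\sum_{j>J}\nu_ja_j^4=O(n^{-1}).$$

Consequently $p_1\to1$ and, uniformly for these $t$,

$$n(Y_1-z)\sim\nu_2g_2,\qquad u\sim(1-\theta)\sqrt{\nu_2}\log n,\qquad\lambda_3^2\sim\lambda_4\sim1/\nu_2.\tag{3.5}$$

Any $z>\bar X$ with $n(Y_1-z)\ge2n^\theta g_2$ enters the supremum $R_n(n^\theta)$. Indeed, each of the first $\lfloor2n^\theta\rfloor$ draws may be $Y_1$ or $Y_2$, with the rest equal to $Y_1$, and this gives at least $\exp(n^\theta)$ resamples. In particular $t_0$ is admissible.

At $t_0$, the terms $|\lambda_3|/u$, $\beta$ and $\delta^{3/2}$ are $o(1/\nu_2)$, and (3.3) gives $T\le n^{2\eta-\kappa_n(\theta)}$. If $\kappa_n(\theta)\ge\theta+3\eta$, Lemma 1(ii) gives $r(z)\sim-1/(12\nu_2)$. Thus

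$$R_n(n^\theta)\ge cn^{-\theta}\quad\text{when }\kappa_n(\theta)\ge\theta+3\eta.\tag{3.6}$$

STEP 3. We obtain a lower bound from a jump of $\tilde Q$. Evaluate $p_j$ and $\nu_j$ at $t_0$. Let $k_j=\lfloor np_j\rfloor$ for $j\ge2$, $k_1=n-\sum_{j\ge2}k_j$ and $z_0=n^{-1}\sum k_jY_j$. Then $n(Y_1-z_0)\sim4n^\theta g_2$. So a neighborhood of $z_0$ is admissible, and by (3.5) the saddlepoint of $z_0$ is within $1/g_2$ of $t_0$.

Under the tilt $t_0$, the multiplicities of the $Y_j$ in a resample are independent Poisson variables with means $np_j$, conditioned to have sum $n$. Here $k_1=np_1+O(1)$ and $\sum_{j>J}np_j=o(1)$. By Stirling's formula, the multiplicities equal $(k_j)$ with probability at least

$$c\prod_{j=2}^J(1+\nu_j)^{-1/2}\ge cn^{-\theta/2-\kappa_n(\theta)}.$$

Undoing the tilt, and using $n\{t_0z_0-\hat K(t_0)\}\le w(z_0)^2/2$, we find

$$\tilde{\mathrm P}(\bar Z=z_0)\ge c\,\phi\{w(z_0)\}\,n^{-\theta/2-\kappa_n(\theta)}\ge c\,\hat Q(z_0)\,n^{-\kappa_n(\theta)}\log n.$$

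The last inequality uses Lemma 1(ii) and (3.5). Since $\hat Q$ is continuous, $|r|$ is at least half this relative jump at $z_0$ or in the limit from the right. Hence

$$R_n(n^\theta)\ge cn^{-\kappa_n(\theta)}\log n.\tag{3.7}$$

If all moments are finite, then $M^2+\log^2n=n^{o_p(1)}$, and (3.4), (3.6) and (3.7) prove (ii). The limit law of $\Theta_n$ is continuous, so (3.4) gives the first limit in (i), while (3.7) gives the second.

For $\gamma=0$, the limiting spacings $\log(\Gamma_2/\Gamma_1)$ and $\log(\Gamma_3/\Gamma_2)$ are independent exponential variables with rates 1 and 2. Hence $\mathrm P(\Theta_n<\theta)\to2/\{2+(1-\theta)/\theta\}=2\theta/(1+\theta)$. □

### 3.2. *Proof of Lemma 4.*

Write $Y_j=G(U_j)$, where $U_1<\dots<U_n$ are uniform order statistics and $G$ is the upper quantile function. Put $v_0=\mathrm P(X>x_0)$. Condition on $U_{J+1}$ and $U_{J+2}$, which we may assume are below $v_0$, and let

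$$b=U_{J+1}\frac{Y_{J+1}-Y_{J+2}}{U_{J+2}-U_{J+1}}.$$

By (D), the population density above $Y_{J+1}$ is at most its average over $(Y_{J+2},Y_{J+1})$. So the conditional density of $(Y_1,\dots,Y_J)$ is at most $J!\,b^{-J}$.

By the convergence of the extremes, the event $E=\{g_2\ge b/\log n,\ g_{J+1}\le b\log n\}$ has probability tending to 1. On $E$, the interval of integration lies in $[1/(b\log^3n),\,n^4/b]$. Fix $\xi$ in this larger interval. Integrate first over $Y_2,\dots,Y_J$ and then over $Y_1$, each on $[Y_{J+1},Y_{J+1}+b\log n]$, using

$$\frac1\pi\int_0^\pi e^{-\nu\sin^2x}dx\le C(1+\nu)^{-1/2}.\tag{3.8}$$

The conditional mean of $I(E)\exp\{-\sum\nu_j\sin^2(\xi g_j/2)\}$ is then at most $(\log n)^C\prod(1+\nu_j)^{-1/2}$. Integration against $d\xi/\xi$ adds one logarithmic factor.

Markov's inequality now gives the required bound, with $n^{\eta/2}$ in place of $n^\eta$, simultaneously for the $O(\log^{J-1}n)$ vectors with coordinates in $\{0,1,2,4,\dots\}\cap[0,n]$. For general $\nu_j$, round each coordinate down to this set. □

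## 4. Bounds for tilted empirical distributions.

It remains to prove Lemmas 1–3. The first uses the classical method of tilting followed by an Edgeworth expansion, with constants that do not depend on the sample. The third replaces comparison with a tilted population by comparison between neighboring blocks of order statistics.

### 4.1. *Expansions.*

PROOF OF LEMMA 1. We bound the tilted moments, invert the characteristic function and compare the result with (2.1).

STEP 1. Let $Z,Z'$ be independent with the tilted distribution. Separating the event that both lie within $\Lambda$ of $Y_1$, we get

$$\mathrm E|Z-z|^5\le\mathrm E|Z-Z'|^5\le2\Lambda^3\hat K''(t)+2\sum_{g_j>\Lambda}p_jg_j^5\le2\Lambda^3\hat K''(t)+2\Lambda^5n^{-9}.$$

Hence $n\mathrm E|Z-z|^5/V^{5/2}\le4\delta^{3/2}$. Hölder's inequality gives $n^{-1}+\lambda_3^2+|\lambda_4|\le C\ell\le C\delta$.

Let $W$ be the standardized sum of $n$ copies of $Z$, with characteristic function $\psi$. Put $s_0=c_1\delta^{-1/2}$, with $c_1$ small and $\delta_0\le c_1^2$. For $|s|\le s_0$, Taylor expansion of $\log\psi$ gives $|\psi(s)|\le e^{-s^2/4}$ and

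$$|\psi(s)-\Psi(s)|\le C\delta^{3/2}(|s|^5+|s|^9)e^{-s^2/4},\tag{4.1}$$

where

$$\Psi(s)=e^{-s^2/2}\{1+\lambda_3(is)^3/6+\lambda_4(is)^4/24+\lambda_3^2(is)^6/72\}.$$

STEP 2. We have $\tilde Q(z)=e^{-w^2/2}\mathrm Ek(W)$, where $k(x)=e^{-ux}I(x\ge0)$. Let $\tau=n^3$. Take a Schwartz function $\zeta$ whose Fourier transform $\hat\zeta$ equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

Esseen's concentration inequality [Petrov (1995), Lemma 1.16] states that

$$\sup_x\mathrm P(x\le W\le x+1/\tau)\le C\tau^{-1}\int_{-\tau}^\tau|\psi(s)|\,ds.$$

Since $k$ has total variation 2, $\mathrm E|k(W)-k(W-y/\tau)|$ is at most $C(1+|y|)$ times this bound. Convolving $k$ with $\tau\zeta(\tau\,\cdot)$ therefore gives

$$\mathrm Ek(W)=\frac1{2\pi}\int\frac{\psi(s)\hat\zeta(s/\tau)}{u+is}\,ds+O\Bigl(\tau^{-1}\int_{-\tau}^\tau|\psi(s)|\,ds\Bigr).$$

By (2.3), $\tau^{-1}\le C\delta^{3/2}/(1+u)$, and $\tau^{-1}\le2/(u+|s|)$ for $|s|\le\tau$. The range $s_0\le|s|\le\tau$ thus contributes $O\{T/(1+u)\}$ to both terms. Using (4.1) on $|s|\le s_0$, and the Gaussian decay of $\Psi$ outside it, we obtain

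$$\frac{\tilde Q(z)}{\phi(w)}=\frac1{\sqrt{2\pi}}\int\frac{\Psi(s)}{u+is}\,ds+O\Bigl(\frac{\delta^{3/2}+T}{1+u}\Bigr).\tag{4.2}$$

On the other hand, with $m=(1-\Phi)/\phi$ and $d=w^{-1}\log(u/w)$,

$$\hat Q(z)/\phi(w)=(w/u)\,e^{-d^2/2}\,m(w+d).\tag{4.3}$$

STEP 3. For (ii), note that $d^2\le\beta$; when $w>u$ this follows from $\log(w/u)\le w/u$. Since $xm(x)=1+O(x^{-2})$, the right side of (4.3) is $u^{-1}\{1+O(\beta)\}$. Substituting $(u+is)^{-1}=u^{-1}-isu^{-2}+O(s^2u^{-3})$ in (4.2) shows that its main term is

$$u^{-1}\{1+\lambda_4/8-5\lambda_3^2/24+O(|\lambda_3|/u+u^{-2})\}.$$

This proves (ii).

For (i), let constants depend on $B$. The weights at any point of $[0,t]$ are within a factor $e^B$ of those at $t$. So on this interval $\hat K''$ is comparable to $\hat K''(t)$, and $n|\hat K^{(4)}|\le C\ell V^2$. Also $\ell u^2\le B^2$. From

$$w^2=2n\int_0^ts\hat K''(s)\,ds=u^2-\lambda_3u^3/3+O(\ell u^4)\tag{4.4}$$

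we get $c\le w/u\le C$ and

$$w/u=1-\lambda_3u/6+O(\ell u^2),\qquad d=\lambda_3/6+O(\ell u)=O(\sqrt\ell).$$

Now $xm(x)=1+m'(x)$, and $|m^{(j)}(x)|\le C(1+|x|)^{-j-1}$ for $j\le3$ on any half-line bounded below. Taylor expansion gives

$$(w/u)m(w)=m(u)-\lambda_3um''(u)/6+O\{\ell/(1+u)\},$$

$$(w/u)\{m(w+d)-m(w)\}=\lambda_3m'(u)/6+O\{\ell/(1+u)\}.$$

The main term of (4.2) equals

$$m(u)+\frac{\lambda_3}6\int_0^\infty(x^3-3x)e^{-ux-x^2/2}dx+O\Bigl(\frac\ell{1+u}\Bigr),$$

and the integral is $3m'(u)-m'''(u)=m'(u)-um''(u)$. Thus the terms in $\lambda_3$ agree. Since (4.3) is at least $c/(1+u)$, part (i) follows. □

PROOF OF LEMMA 2. Letting $\xi\to0$ in (2.5) gives $V\ge cnh^2$ and, for $s\le t$, $\hat K''(s)\ge c/(1+s)^2$. Hence $M\ge c$. The first equality in (4.4) holds for all $t$, so

$$\min(u^2,w^2)\ge cn\min(t,1)^2.\tag{4.5}$$

Since $\Lambda/h\le(1+t)\Lambda\le10\Delta$, we have $\delta\le C\Delta^2/n$, and Lemma 1 applies.

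By (2.6), the range $\xi>c_0/h$ contributes at most $2n^{-2}$ to $T$. For the rest, put $a=c_1/\Lambda$ and $f=|\chi|^{2\lfloor n/4\rfloor}$. This is a nonnegative characteristic function, and the triangular kernel has a nonnegative Fourier transform. Hence, for every $x$,

$$\int_{x-a/2}^{x+a/2}f\le2\int(1-|\xi|/a)_+f(x+\xi)\,d\xi\le2\int(1-|\xi|/a)_+f(\xi)\,d\xi\le\frac C{\sqrt V},$$

where the last step uses Lemma 1. For $ja\le\xi\le c_0/h$, with $j\ge1$, (2.5) gives $|\chi(\xi)|^n\le f(\xi)\exp(-cj^2n/\Delta^2)$. Also $(1+u)/(t+\xi)\le\sqrt V$, because $a\sqrt V\ge1$. Summing over the intervals $[ja,(j+1)a]$ yields

$$T\le C\exp(-cn/\Delta^2)+2n^{-2}\le C(\Delta^2/n)^{3/2}.$$

If $tM\le1$, Lemma 1(i) now bounds $r(z)$. If $tM\ge1$, then $|\hat K'''|\le M\hat K''$ gives $\hat K''(s)\ge\hat K''(t)/e$ on $[t-1/M,t]$, so $w^2\ge u^2/(etM)$. With (4.5), this proves (2.7). If $t>1$, then (2.3) and (4.5) give $u/w\le C\Delta$ and $\beta\le C\Delta^2/n$. In both of these cases Lemma 1(ii) gives $|r(z)|\le C\Delta^2/n$. □

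### 4.2. *Smoothness at all tilts.*

PROOF OF LEMMA 3. Use the representation $Y_j=G(U_j)$ of Section 3.2. By (D), $G$ is convex and strictly decreasing on $(0,v_0)$. Let $k_*$ be the largest integer with $2^{k_*+2}\le v_0n/2$. Block $k$ consists of the indices from $2^k$ to $2^{k+1}$, and its width is $D_k=Y_{2^k}-Y_{2^{k+1}}$. The first two steps construct an event which does not depend on $t$.

STEP 1. Since $U_j$ may be written $\Gamma_j/\Gamma_{n+1}$, the strong law shows that, for large $B$, the following holds with probability at least $1-\eta/2$: we have $U_{2^{k_*+2}}\le3v_0/4$, and

$$B^{-1}\le\frac{n(U_j-U_i)}{j-i}\le B\quad\text{whenever }j\ge7i/5.$$

For two such pairs with $i\le i'$ and $j\le j'\le2^{k_*+2}$, convexity gives

$$\frac{Y_i-Y_j}{j-i}\ge B^{-2}\,\frac{Y_{i'}-Y_{j'}}{j'-i'}.$$

In particular,

$$g_{64}\le Cg_2,\qquad Y_{5\cdot2^{k-2}}-Y_{7\cdot2^{k-2}}\ge cD_{k+1}\quad(5\le k\le k_*).\tag{4.6}$$

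Also $D_{k_*}$ and $D_{k_*+1}$ lie between two positive constants, because the corresponding $U_j$ lie in a compact subinterval of $(0,v_0)$.

STEP 2. Condition on the $U_{2^k}$, $k\le k_*+2$, assuming that they are below $v_0$. For $5\le k\le k_*$, the $2^k-1$ interior observations of block $k$, taken in random order, are independent. As in Section 3.2, their common density is nonincreasing on its support and bounded by $1/b_k$, where

$$b_k=D_{k+1}\frac{U_{2^{k+1}}-U_{2^k}}{U_{2^{k+2}}-U_{2^{k+1}}}.$$

On the event of Step 1, $cD_{k+1}\le b_k\le D_k$.

Form $L=2^{k-1}-1\ge15$ disjoint pairs in this random order. Let $s_k(\xi)$ be the average of $\sin^2\{\xi(Y-Y')/2\}$ over these pairs $(Y,Y')$. Under a nonincreasing density bounded by $1/b$, a nonnegative function of period $P$ has expectation at most $1+P/b$ times its average over a period; this follows by summing over successive periods. For $\xi b_k\ge1/\log n$, independence, Lyapunov's inequality and (3.8) therefore give, conditionally,

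$$\mathrm Ee^{-\sqrt n\,s_k(\xi)}\le\Bigl(\mathrm E\exp\Bigl[-\frac{\sqrt n}{15}\sin^2\{\xi(Y-Y')/2\}\Bigr]\Bigr)^{15}\le(Cn^{-1/4}\log n)^{15}.$$

By Markov's inequality, with probability tending to 1,

$$\int_{1/(b_k\log n)}^{n^5/b_k}e^{-\sqrt n\,s_k(\xi)}\frac{d\xi}\xi\le n^{-3}\quad\text{for all }5\le k\le k_*.\tag{4.7}$$

STEP 3. Fix any $t$ with $p_1\le1-\varepsilon$. We find blocks of a common scale which together carry weight bounded away from zero. Put

$$\omega_k=2^kp_{2^k},\qquad\Omega=\sum_{k=5}^{k_*}\omega_{k+1}.$$

Since the $p_j$ decrease, $\sum_{k\ge0}\omega_k\le2$ and $\sum_{j\ge64}p_j\le C\Omega$. If the last sum is below $\varepsilon/2$, then $p_2\ge\varepsilon/128$. In that case $tg_2\le C$, and (4.6) gives $p_{64}=p_1e^{-tg_{64}}\ge c$. So in either case $\Omega\ge c$.

For a large constant $A_0$, call $k\in[5,k_*)$ a *peak* if $tD_k\le A_0$ and $tD_{k+1}\ge\frac12$. We have $\omega_{k+1}=2e^{-tD_k}\omega_k$ and $\sqrt e/2<\frac56$. So an index in $[5,k_*)$ which is not a peak satisfies $\omega_{k+1}\le2e^{-A_0}\omega_k$ or $\omega_{k+1}\le\frac56\omega_{k+2}$. Summing gives

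$$\Omega\le\omega_{k_*+1}+\sum_{\rm peaks}\omega_{k+1}+4e^{-A_0}+\tfrac56\Omega.$$

Choose $A_0$ so that $4e^{-A_0}\le\Omega/12$ for all the values of $t$ considered. Then one of the first two terms on the right is at least $\Omega/24$. If it is the first, take $\mathcal K=\{k_*\}$ and $h=1$. Otherwise let $\mathcal K$ be the set of peaks and $h=1/t$. In both cases $h\ge1/(1+t)$ and

$$\sum_{k\in\mathcal K}\omega_{k+1}\ge c,\qquad D_k\le Ch,\quad D_{k+1}\ge ch\quad(k\in\mathcal K).\tag{4.8}$$

STEP 4. In each block $k\in\mathcal K$, pair the indices in $(2^k,5\cdot2^{k-2}]$ with those in $(7\cdot2^{k-2},2^{k+1}]$. By (4.6) and (4.8), paired observations are between $ch$ and $Ch$ apart. The smaller weights of the pairs in block $k$ sum to at least $\omega_{k+1}/8$. Thus (2.4) and (4.8) give (2.5) for some $c_0$ independent of $t$.

Finally, some $k\in\mathcal K$ has $\omega_{k+1}\ge c/\log n$. Applying (2.4) to the random pairs of Step 2 in that block gives

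$$n\{1-|\chi(\xi)|\}\ge n\omega_{k+1}s_k(\xi)/8\ge\sqrt n\,s_k(\xi).$$

Since $ch\le b_k\le Ch$, the interval in (2.6) lies inside that in (4.7). This proves (2.6). □
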